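\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathds{1}_N}
\newcommand{\ls}{\limsup_{i\to\infty}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\yb}{\bar{\bm{y}}}
\newcommand{\xc}{\check{\bm{x}}}
\newcommand{\wt}{\widetilde{\bm{w}}}

\title{An Energy Argument for Compressed Regression\\ over Adaptive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentiero, Matta, and Sayed bounded the steady-state error of agents that solve a regression problem with the ACTC (adapt-compress-then-combine) diffusion strategy. To first order in the step-size, the error of each agent lies between its uncompressed value and that value plus a {\em compression loss}, and the errors of different agents are perfectly correlated. Their proof rests on a separate stability analysis in the Jordan coordinates of the combination matrix. We give a short proof of the whole theorem, stability included. One {\em scalar energy inequality} controls both the total error and the disagreement among the agents. One exact covariance recursion then gives the performance bounds. The only spectral fact needed about the network is the Perron--Frobenius theorem. The argument also yields a stability condition that does not depend on the topology, and improves the correlation estimate from $O(\mu^{1/2})$ to $O(\mu)$, where $\mu$ is the step-size.
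\end{abstract}

\section{Introduction}
Agents in an {\em adaptive network} learn a common model from streaming data by alternating stochastic-gradient updates with exchanges among neighbors~\cite{Sayed}. Since the exchanges never stop, it pays to compress them. The ACTC diffusion strategy~\cite{CMS1} does so by transmitting a randomized encoding of the difference between an agent's new update and the state already known to its neighbors.

The steady-state performance of this strategy for linear regression is the subject of~\cite[Theorem~1]{CMS2}. The proof there has two layers. The first is imported from~\cite{CMS1} and consists of moment bounds on the network average and on the deviations from it. These are obtained through a Jordan decomposition of the combination matrix, a resolvent analysis, and a study of the transient. The second layer compares four correlation matrices in turn: those of the network, of its average, of an approximate model, and of an unperturbed version of that model.

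Related analyses address different settings: $i)$ Nassif {\em et al.}~\cite{Nassif} prove mean-square stability of another differentially quantized strategy, under subspace constraints; $ii)$ Versini, Mangold, and Dieuleveut~\cite{Versini} obtain the first-order variance by Markov-chain methods, for symmetric policies without compression; and $iii)$ Gan, Chen, and Wang~\cite{Gan} bound the tracking error of a compressed LMS scheme on undirected graphs, whose consensus term is scaled by the step-size, under a topology-free condition of the same type as ours. We know of no proof of the theorem other than the one in~\cite{CMS1,CMS2}.

Several of our ingredients are known. Separating the average from the disagreement is standard~\cite{Sayed,ChenSayed}. Perron-weighted norms are used for directed networks in, e.g.,~\cite{Xin}. The first inequality in \eqref{eq:coco} below is the classical cocoercivity of the identity minus a nonexpansive map~\cite{BC}. Absorbing a relative compression variance $\omega$ by a damping factor below $1/(1+\omega)$ comes from the analysis of the DIANA method~\cite{DIANA,Horvath}. Our estimate of the compressor input and our final geometric sums follow~\cite{CMS2}.

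This article contributes the following.
\begin{itemize}
\item We replace the first layer by one inequality (Lemma~\ref{lem:energy}), proved by expanding a square. It gives two scalar recursions that are solved one after the other.
\item We replace the second layer by the exact covariance recursion of the network average, so that no auxiliary model is needed.
\item With no further work, we obtain an explicit range for the stability parameter and a sharper correlation estimate.
\end{itemize}
The complete proof is in Appendices~\ref{app:rec} and~\ref{app:proof}.

\vspace*{6pt}
{\bf Notation}. Random quantities are in boldface. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\one$ for the all-ones vector, and $\otimes$ for the Kronecker product. Symmetric matrices are ordered in the positive semidefinite sense. The letter $C$ denotes a constant that may change from line to line, and $O(f)$ denotes a quantity of absolute value at most $Cf$. Constants may depend on the model and on the number $\zeta_0$ in Theorem~\ref{th:main}. They do not depend on the time $i$, the initial state, the step-size $\mu$, or (except in Appendix~\ref{app:range}) the stability parameter $\zeta$.

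\section{Background}
At time $i$, agent $k\in\{1,\ldots,N\}$ observes a regressor $\bm{u}_{k,i}\in\mathbb{R}^M$ and the response
\begin{equation}
\bm{d}_{k,i}=\bm{u}_{k,i}^{\top}w^o+\bm{v}_{k,i},
\end{equation}
where $w^o$ is the parameter to be estimated. All regressors and noises are mutually independent, with $\E[\bm{u}_{k,i}\bm{u}_{k,i}^{\top}]=R_{u,k}$, $\E\bm{v}_{k,i}=0$, and $\E\bm{v}_{k,i}^2=\sigma_{v,k}^2$. The regressors have bounded fourth moments, a condition used implicitly in~\cite[Appendix~C]{CMS2}. The agents are linked by a combination matrix $A=[a_{\ell k}]$.

\begin{assumption}[{\bf Combination matrix}]\label{as:A}
The matrix $A$ is nonnegative, its columns sum to one, and its directed graph is strongly connected.\hfill$\square$
\end{assumption}

The self-loop required in~\cite{CMS2} will not be needed. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $A$, and $A\pi=\pi$ for a vector $\pi$ whose entries are positive and sum to one.

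\subsection{The ACTC Diffusion Strategy}
Agent $k$ uses the step-size $\mu\alpha_k$, where the ratios $\alpha_k\in(0,1]$ are fixed. Given $\zeta\in(0,1)$ and square-integrable initial states $\bm{q}_{k,0}$, the strategy is
\begin{subequations}\label{eq:ACTC}
\begin{align}
\bm{\psi}_{k,i}&=\bm{w}_{k,i-1}-\mu\,\bm{g}_{k,i},\\
\bm{q}_{k,i}&=\bm{q}_{k,i-1}+\zeta\,\bm{Q}_k(\bm{\psi}_{k,i}-\bm{q}_{k,i-1}),\\
\bm{w}_{k,i}&=\textstyle\sum_{\ell}a_{\ell k}\,\bm{q}_{\ell,i},
\end{align}
\end{subequations}
where $\bm{g}_{k,i}\triangleq2\alpha_k\bm{u}_{k,i}(\bm{u}_{k,i}^{\top}\bm{w}_{k,i-1}-\bm{d}_{k,i})$ is the scaled stochastic gradient, and the last step also defines $\bm{w}_{k,0}$. The estimation error is $\wt_{k,i}\triangleq\bm{w}_{k,i}-w^o$. We denote by $\mathcal{F}_i$ the $\sigma$-field generated by all the iterates up to time $i$. The data at time $i$ are independent of $\mathcal{F}_{i-1}$.

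\subsection{Compression Operators}
The input and the error of the randomized operator $\bm{Q}_k$ are
\begin{equation}
\bm{\delta}_{k,i}\triangleq\bm{\psi}_{k,i}-\bm{q}_{k,i-1},\qquad
\bm{e}_{k,i}\triangleq\bm{Q}_k(\bm{\delta}_{k,i})-\bm{\delta}_{k,i}.
\end{equation}
The next condition is implied by Assumptions~3 and~4 of~\cite{CMS2}.

\begin{assumption}[{\bf Compression errors}]\label{as:Q}
Conditionally on $\mathcal{F}_{i-1}$ and $\bm{\psi}_{1,i},\ldots,\bm{\psi}_{N,i}$, the errors $\bm{e}_{k,i}$ have zero mean, are uncorrelated across agents, and have mean-square norm at most $\omega_k\|\bm{\delta}_{k,i}\|^2$.\hfill$\square$
\end{assumption}

We set $\omega\triangleq\max_k\omega_k$.

\subsection{Properties of Cost Functions and Gradient Noise}
Define the scaled Hessian matrices and noise covariances
\begin{equation}
H_k\triangleq2\alpha_kR_{u,k},\quad G\triangleq\sum_k\pi_kH_k,\qquad
S_k\triangleq4\alpha_k^2\sigma_{v,k}^2R_{u,k},\quad S\triangleq\sum_k\pi_k^2S_k,
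\end{equation}
and let $h\triangleq\max_k\|H_k\|$. If some $R_{u,m}$ is non-singular, then $G$ is positive definite. As in~\cite{CMS2}, $\nu$ is any positive constant with $G\geq\nu I_M$. The gradient noise is
\begin{equation}\label{eq:s}
\bm{s}_{k,i}\triangleq\bm{g}_{k,i}-H_k\wt_{k,i-1}
=2\alpha_k(\bm{u}_{k,i}\bm{u}_{k,i}^{\top}-R_{u,k})\wt_{k,i-1}-2\alpha_k\bm{u}_{k,i}\bm{v}_{k,i}.
\end{equation}

\begin{property}[{\bf Gradient noise}]\label{pr:s}
Given $\mathcal{F}_{i-1}$, the vectors $\bm{s}_{k,i}$ have zero mean and are uncorrelated across agents. Moreover,
\begin{equation}\label{eq:scov}
0\leq\E[\bm{s}_{k,i}\bm{s}_{k,i}^{\top}]-S_k\leq C\,\E\|\wt_{k,i-1}\|^2\,I_M.
\end{equation}
\end{property}
\begin{IEEEproof}
The first claim follows from \eqref{eq:s} and the independence of the data. The two terms on the right of \eqref{eq:s} are uncorrelated, because $\bm{v}_{k,i}$ is centered and independent of the other factors. The second has covariance $S_k$. The first has mean-square norm at most $C\,\E\|\wt_{k,i-1}\|^2$, by the fourth-moment bound.
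\end{IEEEproof}

\section{Learning Performance of the ACTC Strategy}
The performance is expressed through the two quantities introduced in~\cite{CMS2}:
\begin{align}
\Delta_s&\triangleq\zeta\Tr\Big[\Big(\sum_k\alpha_k\pi_kR_{u,k}\Big)^{-1}\sum_k\alpha_k^2\pi_k^2\sigma_{v,k}^2R_{u,k}\Big]
=\frac{\zeta}{2}\Tr[G^{-1}S],\label{eq:Ds}\\
\Delta_\omega&\triangleq\frac{2\zeta}{\nu}\sum_k\alpha_k^2\pi_k^2\sigma_{v,k}^2\omega_k\Tr R_{u,k}+\frac{c\,\zeta^2}{2\nu}
=\frac{\zeta}{2\nu}\Big(\sum_k\pi_k^2\omega_k\Tr S_k+c\,\zeta\Big).\label{eq:Dw}
\end{align}

\begin{theorem}[{\bf Steady-state performance}]\label{th:main}
Let Assumptions~\ref{as:A} and~\ref{as:Q} hold, let some $R_{u,m}$ be non-singular, and fix $0<\zeta_0<1/(1+\omega)$. There are constants $\mu_0>0$ and $c\geq0$ such that, for all $0<\mu\leq\mu_0$ and $0<\zeta\leq\zeta_0$, the ACTC strategy is mean-square stable and every agent $k$ satisfies
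\begin{equation}\label{eq:mse}
\mu\Delta_s-O(\mu^{3/2})\leq\liminf_{i\to\infty}\E\|\wt_{k,i}\|^2
\leq\ls\E\|\wt_{k,i}\|^2\leq\mu(\Delta_s+\Delta_\omega)+O(\mu^{3/2}).
\end{equation}
If $\Delta_s>0$, then for all $\ell$ and $k$,
\begin{equation}\label{eq:corr}
\ls\left|\frac{\E\,\wt_{\ell,i}^{\top}\wt_{k,i}}{\sqrt{\E\|\wt_{\ell,i}\|^2\,\E\|\wt_{k,i}\|^2}}-1\right|=O(\mu).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:proof}, which uses the notation of Appendix~\ref{app:rec}.
\end{IEEEproof}

\subsection{Comments on Theorem~\ref{th:main}}
{\em --- Relation to the original statement}. The bounds \eqref{eq:mse} are those of~\cite[Theorem~1]{CMS2}, where $c$ is an unspecified constant independent of $\mu$. Our $c$ is also independent of $\zeta$, and it vanishes when there is no compression. Estimate \eqref{eq:corr} appears there with $O(\mu^{1/2})$. The condition $\Delta_s>0$ is implicit in~\cite{CMS2}, whose proof divides by the lower bound in \eqref{eq:mse}. It excludes only the noiseless case, in which the ratio is $0/0$ for a network started at $w^o$.

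{\em --- Why the proof is short}. Suppose that $\mu=0$, so that the compressor input $\bm{\delta}$ is the gap between each agent's neighborhood average and its own state. In the Perron-weighted norm, the step $\zeta\bm{\delta}$ lowers the energy by at least $\zeta(1-\zeta)\|\bm{\delta}\|_\pi^2$. Compression raises it, on average, by at most $\zeta^2\omega\|\bm{\delta}\|_\pi^2$. Both are multiples of the {\em same} quantity, so they can be compared without examining the eigenstructure of $A$. The comparison is unchanged when a common vector is subtracted from all the states. It therefore applies to the disagreement as well as to the total error.

{\em --- Range of $\zeta$}. The theorem in~\cite{CMS2} is stated for sufficiently small $\mu$ and $\zeta$, with a reference to~\cite{CMS1} for thresholds. On a particular network, values $\zeta\geq1/(1+\omega)$ may also be stable. Appendix~\ref{app:range} shows that such values are not lost. After a change of norm, the same proof works at every $\zeta$ for which the disagreement bound imported in~\cite{CMS2} is valid over the assumed class of data and operators.

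\section{Illustrative Example}
No threshold larger than $1/(1+\omega)$ works for all topologies. To see this, let $\zeta(1+\omega)>1$, and choose $N$ so that $\zeta(1+\omega')>1$ for $\omega'\triangleq\omega(1-1/N)$. Take $M=1$, $\bm{u}_{k,i}=1$, $\alpha_k=1$, and $\bm{Q}_k(x)=(1+\sqrt{\omega}\,\bm{\xi})x$, with a fresh fair sign $\bm{\xi}$ at each use. Place the agents on a directed ring with self-loops of weight $\epsilon$, so that $\pi$ is uniform.

In the notation of Appendix~\ref{app:rec}, we have $\E\|\check{\bm{e}}_i\|_\pi^2=\omega'\,\E\|\bm{\delta}_i\|_\pi^2$. With $K\triangleq L+2\mu P$, recursion \eqref{eq:rec} gives
\begin{equation}
\E\|\xc_i\|_\pi^2\geq\E f(\xc_{i-1}),\qquad f(y)\triangleq\|y-\zeta Ky\|_\pi^2+\zeta^2\omega'\|Ky\|_\pi^2.
\end{equation}
For $\epsilon=\mu=0$ the matrix $P$ is an isometry, and $f(y)=\|y\|_\pi^2+\zeta[\zeta(1+\omega')-1]\,\|Ly\|_\pi^2$. By \eqref{eq:coco} and continuity, there is $\eta>0$ such that $f(\check x)\geq(1+\eta)\|\check x\|_\pi^2$ for all small $\epsilon$ and $\mu$. Any initial disagreement then grows geometrically in mean square. So does the estimation error, since $P$ is invertible for $\epsilon<1/2$.

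\section{Conclusion}
The steady-state theorem for ACTC regression follows from one energy inequality and one covariance recursion. In the Perron-weighted norm, the energy removed by averaging offsets the energy added by compression on every strongly connected network, provided that $\zeta(1+\omega)<1$. The argument uses the unbiasedness of the operators, and we have not addressed biased compression.

\appendices

\section{Useful Recursions}\label{app:rec}
For extended vectors $x=\mathrm{col}\{x_1,\ldots,x_N\}$ and $y$ with blocks in $\mathbb{R}^M$, define
\begin{equation}
\langle x,y\rangle_\pi\triangleq\sum_k\pi_kx_k^{\top}y_k,\qquad
\bar x\triangleq\sum_k\pi_kx_k,\qquad \check x\triangleq x-\one\otimes\bar x.
\end{equation}
We call $\bar x$ the {\em average} and $\check x$ the {\em disagreement}, and we call $\one\otimes b$ a {\em consensus vector}. Directly from the definitions,
\begin{equation}\label{eq:pyth}
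\langle\one\otimes b,x\rangle_\pi=b^{\top}\bar x,\qquad
\|x\|_\pi^2=\|\bar x\|^2+\|\check x\|_\pi^2.
\end{equation}

Let $P\triangleq A^{\top}\otimes I_M$, $L\triangleq I_{MN}-P$, and $H\triangleq\mathrm{blkdiag}\{H_1,\ldots,H_N\}$. The matrix $P$ fixes consensus vectors and, since $A\pi=\pi$, preserves averages. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\|Px\|_\pi^2\leq\sum_{k,\ell}\pi_ka_{\ell k}\|x_\ell\|^2=\|x\|_\pi^2.
\end{equation}
It follows that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:coco}
2\langle x,Lx\rangle_\pi\geq\|Lx\|_\pi^2\geq\gamma\|\check x\|_\pi^2.
\end{equation}
The first inequality is \eqref{eq:jensen} with $Px=x-Lx$ expanded. The second holds because $Lx=L\check x$ and, the eigenvalue $1$ of $A$ being simple, $L$ is injective on the subspace $\{\bar x=0\}$.

Let $\x_i\triangleq\mathrm{col}\{\bm{q}_{k,i}-w^o\}$, and stack the other variables in the same way. Then $\wt_i=P\x_i$, and \eqref{eq:ACTC} becomes
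\begin{equation}\label{eq:rec}
\x_i=\x_{i-1}+\zeta(\bm{\delta}_i+\bm{e}_i),\qquad
\bm{\delta}_i=-L\x_{i-1}-\mu\bm{g}_i,\qquad
\bm{g}_i=HP\x_{i-1}+\bm{s}_i.
\end{equation}
Property~\ref{pr:s} gives
\begin{equation}\label{eq:g}
\E[\bm{g}_i\,|\,\mathcal{F}_{i-1}]=HP\x_{i-1},\qquad
\E\|\bm{g}_i\|_\pi^2\leq C\big(1+\E\|\x_{i-1}\|_\pi^2\big).
\end{equation}
By induction, all these vectors are square-integrable.

Finally, if $a_i\geq0$, $0\leq\beta<1$, and $\{b_i\}$ is bounded, then
\begin{equation}\label{eq:geom}
a_i\leq\beta a_{i-1}+b_i\ \text{ for all } i
\quad\Longrightarrow\quad
\ls a_i\leq\frac{\ls b_i}{1-\beta}.
\end{equation}
Indeed, $\{a_i\}$ is bounded by induction, and we may take the limit superior on both sides. For $b_i\geq0$, this applies in particular to $a_i=\sum_{j=0}^{i-1}\beta^jb_{i-j}$.

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}
We $(i)$ bound the total error and the disagreement, $(ii)$ evaluate the error of the average, and $(iii)$ pass from the average to the individual agents.

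\subsection{Energy Inequality and Stability}
Let $\theta\triangleq1-\zeta_0(1+\omega)\in(0,1)$ and $\kappa\triangleq\gamma\theta^2/2$.

\begin{lemma}[{\bf Energy inequality}]\label{lem:energy}
Let $\{\y_i\}$ be either of the sequences $\{\x_i\}$ and $\{\xc_i\}$. There is a constant $C_0>0$ such that, for all $\mu>0$ and $\zeta\leq\zeta_0$,
\begin{equation}\label{eq:energy}
\E\|\y_i\|_\pi^2\leq\E\|\y_{i-1}\|_\pi^2
-\zeta\Big(2\mu\nu\,\E\|\yb_{i-1}\|^2+\kappa\,\E\|\xc_{i-1}\|_\pi^2\Big)
+C_0\zeta\mu^2\Big(\zeta+\E\|\x_{i-1}\|_\pi^2\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\x=\x_{i-1}$ and $\y=\y_{i-1}$. In both cases $\y=\one\otimes\yb+\xc$, with $\yb=\xb$ or $\yb=0$, so that $L\y=L\x$. The vector $\y_i$ is either $\y+\zeta(\bm{\delta}_i+\bm{e}_i)$ or the disagreement of that vector. Hence, by \eqref{eq:pyth} and Assumption~\ref{as:Q},
\begin{equation}\label{eq:square}
\E\|\y_i\|_\pi^2\leq\E\|\y\|_\pi^2+\zeta\Big(2\,\E\langle\y,\bm{\delta}_i\rangle_\pi+\zeta(1+\omega)\,\E\|\bm{\delta}_i\|_\pi^2\Big).
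\end{equation}
For the first term in parentheses, \eqref{eq:coco} and \eqref{eq:g} give
\begin{equation}\label{eq:first}
2\,\E\langle\y,\bm{\delta}_i\rangle_\pi
=-2\,\E\langle\y,L\y\rangle_\pi-2\mu\,\E\langle\y,HP\x\rangle_\pi
\leq-\E\|L\x\|_\pi^2-2\mu\,\E\langle\y,HP\x\rangle_\pi.
\end{equation}
For the second, we use $\|a+b\|_\pi^2\leq(1+\theta)\|a\|_\pi^2+(1+1/\theta)\|b\|_\pi^2$, the bound $\zeta(1+\omega)\leq1-\theta$, and \eqref{eq:g}:
\begin{equation}\label{eq:second}
\zeta(1+\omega)\,\E\|\bm{\delta}_i\|_\pi^2\leq(1-\theta^2)\,\E\|L\x\|_\pi^2+C\zeta\mu^2\big(1+\E\|\x\|_\pi^2\big).
\end{equation}
The terms in $L\x$ in \eqref{eq:first} and \eqref{eq:second} add up to $-\theta^2\E\|L\x\|_\pi^2\leq-2\kappa\,\E\|\xc\|_\pi^2$. Next, since $P\x=\one\otimes\xb+P\xc$,
\begin{equation}\label{eq:hess}
\langle\y,HP\x\rangle_\pi
=\yb^{\top}G\xb+\langle\one\otimes\yb,HP\xc\rangle_\pi+\langle\xc,HP\x\rangle_\pi
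\geq\nu\|\yb\|^2-2h\|\xc\|_\pi\|\x\|_\pi.
\end{equation}
Substituting into \eqref{eq:square} and using $4\mu h\|\xc\|_\pi\|\x\|_\pi\leq\kappa\|\xc\|_\pi^2+(4h^2/\kappa)\mu^2\|\x\|_\pi^2$ proves the claim.
\end{IEEEproof}

From now on, let $\mu\leq\mu_0\triangleq\min\{\kappa/(2\nu),\,\nu/C_0,\,1/h,\,1\}$. In view of \eqref{eq:pyth}, the two cases of the lemma give
\begin{align}
\E\|\x_i\|_\pi^2&\leq(1-\mu\zeta\nu)\,\E\|\x_{i-1}\|_\pi^2+C_0\zeta^2\mu^2,\\
\E\|\xc_i\|_\pi^2&\leq(1-\zeta\kappa)\,\E\|\xc_{i-1}\|_\pi^2+C_0\zeta\mu^2\big(\zeta+\E\|\x_{i-1}\|_\pi^2\big).
\end{align}
The first line proves mean-square stability. Applying \eqref{eq:geom} to the first line and then to the second, we obtain
\begin{equation}\label{eq:moments}
\ls\E\|\x_i\|_\pi^2=O(\zeta\mu),\qquad
\ls\E\|\xc_i\|_\pi^2=O(\zeta\mu^2).
\end{equation}

\subsection{Error of the Network Average}
Let $D\triangleq I_M-\mu\zeta G$, so that $0\leq D\leq(1-\mu\zeta\nu)I_M$. Taking averages in \eqref{eq:rec} removes the term in $L$ and leaves
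\begin{equation}\label{eq:avg}
\xb_i=D\xb_{i-1}-\mu\zeta\,\bm{r}_{i-1}+\zeta\sum_k\pi_k(\bm{e}_{k,i}-\mu\bm{s}_{k,i}),
\end{equation}
where $\bm{r}_i$ is the average of $HP\xc_i$, and hence $\|\bm{r}_i\|\leq h\|\xc_i\|_\pi$.

The $2N$ vectors $\bm{e}_{k,i}$, $\bm{s}_{k,i}$ are centered given $\mathcal{F}_{i-1}$ and pairwise uncorrelated. This follows from Property~\ref{pr:s} and Assumption~\ref{as:Q}, since $\bm{s}_i$ is determined by $\mathcal{F}_{i-1}$ and $\bm{\psi}_i$. Therefore $\Pi_i\triangleq\E[\xb_i\xb_i^{\top}]$ obeys the exact recursion
\begin{equation}\label{eq:cov}
\Pi_i=D\,\Pi_{i-1}D+\mu^2\zeta^2S+\zeta^2T_i+F_i,
\end{equation}
where
\begin{align}
T_i&\triangleq\sum_k\pi_k^2\Big(\E[\bm{e}_{k,i}\bm{e}_{k,i}^{\top}]+\mu^2\big(\E[\bm{s}_{k,i}\bm{s}_{k,i}^{\top}]-S_k\big)\Big)\geq0,\\
F_i&\triangleq\mu^2\zeta^2\,\E[\bm{r}_{i-1}\bm{r}_{i-1}^{\top}]
-\mu\zeta\,\E\big[D\xb_{i-1}\bm{r}_{i-1}^{\top}+\bm{r}_{i-1}\xb_{i-1}^{\top}D\big].
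\end{align}
By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:F}
\ls\|F_i\|=O(\zeta^2\mu^{5/2}).
\end{equation}
To bound $T_i$, write $\bm{\delta}_i=-(L+\mu HP)\x_{i-1}-\mu\bm{s}_i$. The two terms are uncorrelated, and the first has $\pi$-norm at most $2\|\xc_{i-1}\|_\pi+\mu h\|\x_{i-1}\|_\pi$. Thus \eqref{eq:scov} and \eqref{eq:moments} provide a constant $C_1$ such that
\begin{equation}
\ls\E\|\bm{\delta}_{k,i}\|^2\leq\mu^2(\Tr S_k+C_1\zeta)\qquad\text{for all }k.
\end{equation}
Set $c\triangleq C_1\sum_k\pi_k^2\omega_k$. Assumption~\ref{as:Q}, together with \eqref{eq:scov} and \eqref{eq:moments}, now gives
\begin{equation}\label{eq:T}
\ls\Tr T_i\leq\mu^2\Big(\sum_k\pi_k^2\omega_k\Tr S_k+c\,\zeta\Big)+O(\mu^3).
\end{equation}

Iterating \eqref{eq:cov} and taking the trace,
\begin{equation}
\E\|\xb_i\|^2=\Tr[D^{2i}\Pi_0]+\sum_{j=0}^{i-1}\Tr\Big[D^{2j}\big(\mu^2\zeta^2S+\zeta^2T_{i-j}+F_{i-j}\big)\Big].
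\end{equation}
The first term tends to zero. We evaluate the three parts of the sum by means of
\begin{equation}\label{eq:series}
\sum_{j\geq0}(1-t)^{2j}=\frac{1}{2t}+\frac{1}{2(2-t)}=\frac{1}{2t}+O(1),\qquad 0<t\leq1.
\end{equation}
\begin{itemize}
\item {\em Gradient noise}. Applying \eqref{eq:series} to the eigenvalues of $\mu\zeta G$, the part in $S$ converges to $\frac{\mu\zeta}{2}\Tr[G^{-1}S]+O(\zeta^2\mu^2)=\mu\Delta_s+O(\zeta^2\mu^2)$.
\item {\em Compression loss}. Since $T_{i-j}\geq0$, we have $0\leq\Tr[D^{2j}T_{i-j}]\leq(1-\mu\zeta\nu)^{2j}\Tr T_{i-j}$. The part in $T$ is therefore nonnegative. By \eqref{eq:geom}, \eqref{eq:T}, and \eqref{eq:series}, its limit superior is at most $\mu\Delta_\omega+O(\zeta\mu^2)$.
\item {\em Remainder}. We have $|\Tr[D^{2j}F_{i-j}]|\leq M(1-\mu\zeta\nu)^{2j}\|F_{i-j}\|$. By \eqref{eq:geom} and \eqref{eq:F}, the absolute value of the part in $F$ has limit superior $O(\zeta\mu^{3/2})$.
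\end{itemize}
Adding the three parts,
\begin{equation}\label{eq:avgmse}
\mu\Delta_s-O(\zeta\mu^{3/2})\leq\liminf_{i\to\infty}\E\|\xb_i\|^2
\leq\ls\E\|\xb_i\|^2\leq\mu(\Delta_s+\Delta_\omega)+O(\zeta\mu^{3/2}).
\end{equation}

\subsection{Individual Agents --- Eqs.~\eqref{eq:mse} and~\eqref{eq:corr}}
The difference $\wt_{k,i}-\xb_i$ is the $k$-th block of $P\xc_i$. By \eqref{eq:jensen} and \eqref{eq:moments},
\begin{equation}\label{eq:close}
\ls\E\|\wt_{k,i}-\xb_i\|^2\leq\pi_k^{-1}\ls\E\|\xc_i\|_\pi^2=O(\zeta\mu^2).
\end{equation}
Since $\ls\E\|\xb_i\|^2=O(\zeta\mu)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\ls\big|\E\|\wt_{k,i}\|^2-\E\|\xb_i\|^2\big|=O(\zeta\mu^{3/2}).
\end{equation}
Hence \eqref{eq:avgmse} holds with $\wt_{k,i}$ in place of $\xb_i$, which proves \eqref{eq:mse}.

Suppose now that $\Delta_s>0$, so that $\Delta_s/\zeta$ is a positive constant. Let $m_{k,i}\triangleq(\E\|\wt_{k,i}\|^2)^{1/2}$. After decreasing $\mu_0$, the lower bound just proved gives $m_{k,i}^2\geq\mu\Delta_s/2$ for all $k$ and all large $i$. The ratio $\rho_i$ in \eqref{eq:corr} is at most $1$, and for large $i$,
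\begin{equation}
\E\|\wt_{k,i}-\wt_{\ell,i}\|^2=(m_{k,i}-m_{\ell,i})^2+2m_{k,i}m_{\ell,i}(1-\rho_i)\geq\mu\Delta_s(1-\rho_i).
\end{equation}
By \eqref{eq:close}, the left-hand side has limit superior $O(\zeta\mu^2)$. Dividing by $\mu\Delta_s$ proves \eqref{eq:corr} and completes the proof.\hfill$\blacksquare$

\section{Other Values of the Stability Parameter}\label{app:range}
This appendix is not needed for Theorem~\ref{th:main}. Fix any $\zeta\in(0,1)$, and allow constants to depend on it. The operators $\bm{Q}_k(x)=(1+\sqrt{\omega_k}\,\bm{\xi}_{k,i})x$, with independent fair signs $\bm{\xi}_{k,i}$, satisfy Assumption~\ref{as:Q} with equality. For these operators and $\mu=0$, the strategy reduces to $\x_i=\bm{B}_i\x_{i-1}$, where
\begin{equation}
\bm{B}_i\triangleq I_{MN}-\zeta\,\bm{\Xi}_iL,\qquad
\bm{\Xi}_i\triangleq\mathrm{blkdiag}\{(1+\sqrt{\omega_k}\,\bm{\xi}_{k,i})I_M\}.
\end{equation}
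Consider the condition that this averaging scheme has summable disagreement:
\begin{equation}\label{eq:phi}
\varphi(x)\triangleq\sum_{j\geq0}\E\|L\bm{B}_j\cdots\bm{B}_1x\|_\pi^2<\infty\qquad\text{for all }x.
\end{equation}

\begin{lemma}[{\bf Full range of $\zeta$}]
If \eqref{eq:phi} holds, then \eqref{eq:moments} and the conclusions of Theorem~\ref{th:main} hold at this $\zeta$ for small $\mu$. Conversely, \eqref{eq:phi} holds whenever $\ls\E\|\xc_i\|_\pi^2=O(\mu^2)$ for all admissible data and operators.
\end{lemma}

The latter bound is, in equivalent coordinates, the one that~\cite{CMS2} imports from~\cite{CMS1}.

\begin{IEEEproof}
Assume \eqref{eq:phi}. We use the standard quadratic Lyapunov function for systems with multiplicative noise~\cite{Boyd}. The quadratic form $\varphi$ depends only on $\check x$ and dominates $\|Lx\|_\pi^2$. Hence
\[
\|x\|_*^2\triangleq\|\bar x\|^2+(1+\omega)\varphi(x)
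\]
defines a Euclidean norm that satisfies \eqref{eq:pyth}, and its matrix has the form $W\otimes I_M$. We have $\E\varphi(\bm{B}_1x)=\varphi(x)-\|Lx\|_\pi^2$ and $\E\|\overline{\bm{B}_1x}\|^2\leq\|\bar x\|^2+\omega\|Lx\|_\pi^2$. Therefore
\begin{equation}\label{eq:star}
\|x-\zeta Lx\|_*^2+\zeta^2\sum_kW_{kk}\omega_k\|(Lx)_k\|^2=\E\|\bm{B}_1x\|_*^2\leq\|x\|_*^2-\|Lx\|_\pi^2.
\end{equation}
For arbitrary operators satisfying Assumption~\ref{as:Q}, steps \eqref{eq:square}--\eqref{eq:second} are now replaced by
\begin{align}
\E\|\y_i\|_*^2&\leq\E\|\y+\zeta\bm{\delta}_i\|_*^2+\zeta^2\sum_kW_{kk}\omega_k\E\|\bm{\delta}_{k,i}\|^2\nonumber\\
&\leq\E\Big[\|\y\|_*^2-\|L\x\|_\pi^2-2\mu\zeta\langle\y,HP\x\rangle_*
+C\mu\|\xc\|_*\|\x\|_*+C\mu^2(1+\|\x\|_*^2)\Big].
\end{align}
Here we substituted $\bm{\delta}_i=-L\y-\mu\bm{g}_i$, applied \eqref{eq:star} to the terms free of $\mu$, and applied \eqref{eq:g} to the others. Inequality \eqref{eq:hess} holds for the new inner product with another constant in place of $h$. By \eqref{eq:coco}, equivalence of norms, and the last step in the proof of Lemma~\ref{lem:energy}, we obtain \eqref{eq:energy} for $\|\cdot\|_*$, with new positive constants $\kappa$ and $C_0$. This gives \eqref{eq:moments}, after which Appendix~\ref{app:proof} makes no use of the restriction on $\zeta$.

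For the converse, take the sign operators above, $\x_0=0$, and Gaussian data with $S_k=I_M$. Then $\x_i=\bm{B}_i^{(\mu)}\x_{i-1}+\mu\zeta\bm{z}_i$, where
\[
\bm{B}_i^{(\mu)}\triangleq\bm{B}_i-\mu\zeta\,\bm{\Xi}_i\,\mathrm{blkdiag}\{2\alpha_k\bm{u}_{k,i}\bm{u}_{k,i}^{\top}\}P,\qquad
\bm{z}_i\triangleq\bm{\Xi}_i\,\mathrm{col}\{2\alpha_k\bm{u}_{k,i}\bm{v}_{k,i}\}.
\]
The vector $\bm{z}_i$ has covariance at least $I_{MN}$ and is independent of the later matrices. Iterating the recursion produces uncorrelated terms, since each is linear in the measurement noises of a different time. Thus, for every Euclidean unit vector $x$ and all $i>J$,
\[
\E\|L\x_i\|_\pi^2\geq\mu^2\zeta^2\sum_{j=0}^{J}\E\|L\bm{B}_j^{(\mu)}\cdots\bm{B}_1^{(\mu)}x\|_\pi^2.
\]
The left-hand side has limit superior $O(\mu^2)$ by hypothesis, and the finite sum is a polynomial in $\mu$. Dividing by $\mu^2$, letting $\mu\to0$, and then letting $J\to\infty$ proves \eqref{eq:phi}.
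\end{IEEEproof}

\end{document}
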